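# A Direct Proof of Toland's Duality Principle for Non-Convex Optimisation

Claude

*Autonomous unpublished manuscript*

## Contents

1.1. Introduction
1.2. Preliminaries
2.1. Duality Theory
2.2. Convex Lower Semi-Continuous Functionals
3.1. The Form Used in the Calculus of Variations
3.2. On the Hypotheses

## Abstract

Let $V$ and $V^*$ be real vector spaces in duality. Toland's principle states that $G-F$ and $F^*-G^*$ have the same infimum when $G$ is arbitrary and $F$ is a supremum of continuous affine functions, with the convention $\infty-\infty=+\infty$. Its shortest known proof quotes the biconjugate theorem $F=F^{**}$, which is itself a special case of the principle. Here the same interchange of infima is carried out from the definitions alone.

We also prove the principle from first principles when $F$ is assumed only to be convex, weakly lower semi-continuous and nowhere $-\infty$. The epigraph of $F$ is separated from a line segment instead of a point. One nearest-point argument in Euclidean space then suffices, and neither the Hahn–Banach theorem nor a discussion of vertical hyperplanes is needed.

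## 1.1. Introduction

A heavy rotating chain can be described by two different variational principles, each involving a difference of convex functionals. TOLAND [9, Theorem 2.2] traced this to the identity

$$\inf_{u\in V}\{G(u)-F(u)\}=\inf_{u^*\in V^*}\{F^*(u^*)-G^*(u^*)\}. \tag{1.1}$$

It holds for arbitrary $G$ when $F$ belongs to $\Gamma(V)$, the class of suprema of continuous affine functions. The identity is also associated with SINGER [8].

The proof in [9] treats the two inequalities separately. It uses the order-reversing property of polars twice, together with $G^{**}\le G$ and $F^{**}=F$. The simplest proof that I know in the literature substitutes $F^{**}$ for $F$ and interchanges two infima. It appears, for example, in GALLOUËT, NATALE & TODESCHI [4, §2.1] and, in a discrete setting, in MUROTA & TAMURA [6, Theorem 3.3]. WILLERTON [10] derives the identity from an adjunction between enriched categories.

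These arguments rest on $F=F^{**}$. That equation is exactly (1.1) for those $G$ which vanish at one point and are $+\infty$ elsewhere (section 3.2). To quote it is therefore to quote the essential case of the result, and its proof should be counted as part of theirs.

For convex lower semi-continuous $F$, the textbook proof of $F=F^{**}$ applies the Hahn–Banach separation theorem twice (EKELAND & TEMAM [3, Chapter I], BREZIS [1, Chapter 1]). One application produces some affine minorant of $F$. The other separates a given point from the epigraph. Since the second hyperplane may be vertical, it must then be corrected with the help of the first. SIMONS [7, Theorem 6.1] avoids vertical hyperplanes by other means, using his Hahn–Banach–Lagrange theorem.

In section 2.1 we prove (1.1) for $F\in\Gamma(V)$ by three equalities, which use in turn the definitions of $\Gamma(V)$, $G^*$ and $F^*$. No biconjugate appears, and infinite values are included.

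In section 2.2 we treat functionals $F$ which are convex, weakly lower semi-continuous and nowhere $-\infty$. We join the given point to a point lying vertically below the epigraph, by a segment which misses the epigraph. A hyperplane strictly separating the epigraph from this segment cannot be vertical. Thus one separation replaces two, and the correction step disappears. In the weak topology that one separation is a nearest-point problem in Euclidean space.

Section 3.1 deduces the form of (1.1) which involves a linear operator, and section 3.2 shows that the hypothesis on $F$ is sharp. The results of [9] on minimisers, critical points and the chain are not revisited.

The gain claimed is in the length and the prerequisites of the complete argument. For a reader who takes $F=F^{**}$ for granted, the known proof is already a single display. Section 2.1 is that calculation with the quotation removed, and I claim no new idea for it. The nearest-point method is classical (see DOMINGUEZ & MOURRAT [2, §2.1.1] for its use in proving $F=F^{**}$ in $\mathbb R^d$), as is the reduction of weak separation to finite dimensions. The step which I have not found elsewhere is the use of the segment, although so elementary a device may have been noticed before.

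## 1.2. Preliminaries

Let $\langle\ ,\ \rangle$ be a bilinear form on $V\times V^*$, where $V$ and $V^*$ are real vector spaces. As in [9], $V$ carries the weak topology $\sigma(V,V^*)$. The sets

$$\{u:\ |\langle u,a_i\rangle|<\varepsilon,\ i=1,\dots,k\},\qquad a_1,\dots,a_k\in V^*,\quad \varepsilon>0,$$

form a base of neighbourhoods of $0$.

Write $\overline{\mathbb R}=[-\infty,+\infty]$. The *polar* of $F:V\to\overline{\mathbb R}$ is

$$F^*(u^*)=\sup_{u\in V}\{\langle u,u^*\rangle-F(u)\}.$$

We call $F$ *convex*, or *lower semi-continuous*, if its epigraph $\{(u,s)\in V\times\mathbb R: s\ge F(u)\}$ is convex, or closed, respectively. The class $\Gamma(V)$ consists of the pointwise suprema of families of functions $u\mapsto\langle u,u^*\rangle-\beta$, with $u^*\in V^*$ and $\beta\in\mathbb R$. The empty family is allowed and gives $F\equiv-\infty$.

We put $\inf\emptyset=+\infty$ and $a-b=a+(-b)$. As in [9], a sum is $+\infty$ whenever one of its terms is $+\infty$; this is the upper addition of MOREAU [5]. For $a\in\overline{\mathbb R}$ and any family of real numbers $b_i$,

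$$a+\inf_i b_i=\inf_i\,(a+b_i). \tag{1.2}$$

Indeed, both sides are $+\infty$ if $a=+\infty$ or the family is empty. Otherwise both are $-\infty$ if $a=-\infty$, and the equality is clear if $a$ is real.

## 2.1. Duality Theory

**Theorem 2.1** (Toland). *Let $F\in\Gamma(V)$ and let $G:V\to\overline{\mathbb R}$ be arbitrary. Then* (1.1) *holds.*

**Proof.** Let $M$ be the set of pairs $(u^*,\beta)\in V^*\times\mathbb R$ such that $\langle\,\cdot\,,u^*\rangle-\beta\le F$ on $V$, that is, such that $\beta\ge F^*(u^*)$. Then

$$\begin{aligned}
\inf_{u}\{G(u)-F(u)\}
&=\inf_{u\in V,\ (u^*,\beta)\in M}\{G(u)-\langle u,u^*\rangle+\beta\}\\
&=\inf_{(u^*,\beta)\in M}\{\beta-G^*(u^*)\}\\
&=\inf_{u^*}\{F^*(u^*)-G^*(u^*)\}.
\end{aligned}$$

The first equality holds by (1.2), since $F$ is the supremum of the affine functions indexed by $M$. The second is obtained by minimising over $u$. The third is obtained by minimising over real $\beta\ge F^*(u^*)$, again using (1.2). ∎

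## 2.2. Convex Lower Semi-Continuous Functionals

Theorem 2.1 is the full statement of [9, Theorem 2.2]. The principle is usually applied, however, to a functional known only to be convex and lower semi-continuous. We now prove that version without quoting a separation theorem.

**Theorem 2.2.** *Let $F:V\to(-\infty,+\infty]$ be convex and lower semi-continuous for $\sigma(V,V^*)$. Then $F\in\Gamma(V)$, and so* (1.1) *holds for every $G:V\to\overline{\mathbb R}$.*

**Proof.** Given $u_0\in V$ and a real number $r<F(u_0)$, we must find $u^*\in V^*$ such that $r+\langle\,\cdot-u_0,u^*\rangle\le F$. Replacing $F$ by $F(u_0+\cdot\,)-r$, we may suppose that $F(0)>0$ and seek $u^*$ with $\langle\,\cdot\,,u^*\rangle\le F$. If $F\equiv+\infty$, take $u^*=0$. Otherwise fix $w$ with $F(w)$ finite.

The compact sets $\{t\in[0,1]:F(tw)\le-nt\}$, $n=1,2,\dots$, decrease. They have no common point, since $F(0)>0$ and $F>-\infty$. Hence one of them is empty. For that $n$, the segment

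$$S=\{(tw,-nt):0\le t\le1\}$$

misses the epigraph $E$ of $F$. So the convex set $C=E-S$ does not contain the origin. It is closed, because $E$ is closed and $S$ is compact.

By the definition of the weak topology, there are $a_1,\dots,a_k\in V^*$ such that the linear map

$$A(u,s)=(\langle u,a_1\rangle,\dots,\langle u,a_k\rangle,s)\in\mathbb R^{k+1}$$

is bounded away from $0$ on $C$. Let $z\ne0$ be a point of least Euclidean norm in the convex set $\overline{A(C)}$. For $y\in A(C)$ and $0<\lambda\le1$ we have $|z+\lambda(y-z)|^2\ge|z|^2$. Expanding, dividing by $\lambda$ and letting $\lambda\to0$ gives $z\cdot y\ge|z|^2>0$. With $c=z_{k+1}$ and $a=-\sum_{i=1}^k z_ia_i$, this reads

$$cs>\langle u,a\rangle\qquad\text{for all }(u,s)\in C. \tag{2.1}$$

Now $C$ contains $(w,F(w))-(w,-n)=(0,F(w)+n)$, and $F(w)+n>0$ by the choice of $n$. Hence $c>0$. Also $C\supset E$, since $S$ contains the origin. Thus (2.1) gives $F(u)>\langle u,a/c\rangle$ wherever $F(u)$ is finite, and $u^*=a/c$ is as required. ∎

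**Remark.** A supremum of continuous affine functions is either identically $-\infty$ or satisfies the hypotheses of Theorem 2.2. So our definition of $\Gamma(V)$ agrees with that of [9], in which arbitrary continuous affine functions are admitted.

## 3.1. The Form Used in the Calculus of Variations

Let $Y,Y^*$ be a second pair of spaces in duality. Let $\Lambda:V\to Y$ and $\Lambda^*:Y^*\to V^*$ be linear maps with $\langle\Lambda u,v^*\rangle=\langle u,\Lambda^*v^*\rangle$ for all $u$ and $v^*$. In [9, §3.1] both maps are bijections.

**Theorem 3.1.** *Suppose that $\Lambda$ and $\Lambda^*$ are surjective, that $F\in\Gamma(V)$, and that $G:Y\to\overline{\mathbb R}$ is arbitrary. Then*

$$\inf_{u\in V}\{G(\Lambda u)-F(u)\}=\inf_{v^*\in Y^*}\{F^*(\Lambda^*v^*)-G^*(v^*)\}.$$

**Proof.** As in [9], apply Theorem 2.1 to $F$ and $G\circ\Lambda$. Every element of $V^*$ has the form $\Lambda^*v^*$. Since $\Lambda$ is onto,

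$$(G\circ\Lambda)^*(\Lambda^*v^*)=\sup_{u\in V}\{\langle\Lambda u,v^*\rangle-G(\Lambda u)\}=G^*(v^*).\qquad∎$$

## 3.2. On the Hypotheses

Let $G(u_0)=0$ and $G=+\infty$ elsewhere. Then $G^*(u^*)=\langle u_0,u^*\rangle$, and (1.1) becomes

$$F(u_0)=\sup_{u^*\in V^*}\{\langle u_0,u^*\rangle-F^*(u^*)\}=F^{**}(u_0).$$

So the biconjugate theorem is a special case of what has been proved. Conversely, if (1.1) holds for every $G$, then $F=F^{**}\in\Gamma(V)$. Thus Theorem 2.1 covers every $F$ for which the principle holds with arbitrary $G$. In particular the value $-\infty$ must be excluded in Theorem 2.2, unless $F\equiv-\infty$.

Lower semi-continuity in Theorem 2.2 must also be understood topologically, and not only along sequences as it is phrased in [9, §1.2]. To see this, let $V=\mathbb R^I$ with $I$ uncountable, and let $V^*$ consist of the finitely supported functions on $I$. Put $F=0$ on the countably supported functions and $F=+\infty$ elsewhere. Then $F$ is convex and sequentially lower semi-continuous. But $F^*(0)=0$ and $F^*=+\infty$ away from $0$, so that $F^{**}\equiv0\ne F$. This does not affect [9, Theorem 2.2], whose hypothesis is $F\in\Gamma(V)$.
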